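# On the Cost of Packet Detection over Quasi-Static Rayleigh Fading, With and Without Common Randomness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A receiver with $r$ antennas and no channel knowledge must detect and decode a power-constrained packet of length $n$, sent from one antenna over quasi-static Rayleigh fading. The false-alarm and packet error probabilities are fixed and below explicit thresholds, and the misdetection probability vanishes with $n$. When the latter scales as $\delta n^{-r/2}$, we determine the $\sqrt n$ term of the largest log code size, both with and without common randomness. This term, which is zero under genie-aided detection, is negative exactly when $\delta$ is below a threshold $\delta_0$. For $\delta=\delta_0-\eta$ with $\eta$ small, its coefficient has order $\eta$ with common randomness and order $\eta\log(1/\eta)$ without it. Hence the second-order backoff in the achievability bound of Lancho, Östman, and Durisi can exceed the optimal one by an arbitrarily large factor. For stricter feasible misdetection requirements, a single fixed pilot attains the optimal backoff to leading order.

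## I. Introduction

Over a quasi-static fading channel, most decoding errors are caused by outage. As a result, the largest log code size is $nC+O(\log n)$, where $C$ is the outage capacity, and there is no $\sqrt n$ term [2]. This conclusion presumes that the receiver knows when a packet is sent. A receiver that must rarely overlook a packet has to notice it even in fades far too deep for decoding.

Lancho, Östman, and Durisi [1] gave achievability and converse bounds for joint detection and decoding over general channels. Their achievability bound uses common randomness to time-share among four codebooks, all with the same detector. How far can this bound be improved, and does common randomness affect the fundamental limit?

*Prior Art.* Error exponents for memoryless channels were studied in [3], [4]. Detectors that combine a preamble with the received energy appear in [3], and were analyzed at finite blocklength for the binary-input AWGN channel in [6]. Detection sequences for a channel of known gain were studied in [5]. The converse in [1] contains a maximization over input distributions, and is evaluated there only after relaxing it or fixing an ensemble. We know of no earlier converse that identifies the cost of detection over quasi-static fading.

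*Contributions.* For the single-input multiple-output Rayleigh channel, under conditions (2) and (3) below, we determine the leading term of the backoff from $nC$ caused by a vanishing misdetection probability. In the critical regime, we show that letting the detector depend on the common randomness can reduce this backoff by an unbounded factor.

The converses hold for all codes. They rest on a structural result: in a deep fade, every good code looks like a low-dimensional pilot plus white Gaussian data. Its proof starts from the output-divergence bound of Polyanskiy and Verdú [7]. The pilot subspace is chosen from the relative Fisher information matrix, as in [8]; related decompositions appear in [9]. We control the approximation error by comparing two noisy observations of the same codeword.

*Notation.* Logarithms are natural. We write $\mathrm{TV}$ for the total variation distance between the laws of two random objects. Implied constants may depend on the fixed system parameters.

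## II. System Model

A frame with input $x\in\mathbb C^n$ produces
$$Y=xH^{\mathsf T}+N\in\mathbb C^{n\times r},\tag{1}$$
where the entries of $H\in\mathbb C^r$ and $N$ are independent $\mathcal{CN}(0,1)$ variables. Neither terminal knows $H$. An idle transmitter sends $x=0$. An active one sends one of $M$ equiprobable codewords, each with $\|x\|^2\le n\rho$.

The receiver outputs a message or declares the frame empty. As in [1], we bound three probabilities:

- the false-alarm (FA) probability, of outputting a message when the transmitter is idle, by $\epsilon_{\rm FA}$;
- the misdetection (MD) probability, of declaring an active frame empty, by $\epsilon_{\rm MD}$;
- the inclusive error (IE) probability, of not outputting the transmitted message, by $\epsilon_{\rm IE}$.

A randomized code draws one of finitely many deterministic *constituents* of size $M$. Both terminals know the draw, and the three probabilities are averaged over it. Let $M^*_{\rm d}$ and $M^*_{\rm c}$ be the largest sizes of deterministic and randomized codes, respectively.

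Let $F$ and $f$ be the distribution function and density of $G=\|H\|^2$. Fix $\epsilon_{\rm FA},\epsilon_{\rm IE}\in(0,1)$ and set
$$g=F^{-1}(\epsilon_{\rm IE}),\quad C=\log(1+\rho g),\quad \theta=\frac{g}{1+\rho g},\quad \tau(\alpha)=F^{-1}(1-\alpha),\quad\tau_0=\tau(\epsilon_{\rm FA}).$$
We shall use the conditions
$$gf(g)\le1-\epsilon_{\rm IE},\tag{2}$$
$$(1+1/r)\,\tau_0f(\tau_0)\le1-\epsilon_{\rm FA}.\tag{3}$$
For each $r$, they hold when the two probabilities are small enough. For $r=1$, they hold when $\epsilon_{\rm IE}\le1-1/e$ and $\epsilon_{\rm FA}\le0.28$.

## III. Asymptotically Tight Bounds

### A. Good Codes in a Deep Fade

Let $X$ be the transmitted codeword and $\Pi$ the orthogonal projection onto a subspace $\mathcal E\subset\mathbb C^n$. Define
$$\widetilde X=\Pi X+(I-\Pi)X^*,$$
where $X^*\sim\mathcal{CN}(0,\rho I)$ is independent of $X$.

**Theorem 1.** Let $\sqrt n\le m=O(n)$. Consider randomized codes with IE probability at most $\epsilon_{\rm IE}$ and $\log M\ge nC-O(m)$. Each constituent can be assigned a subspace $\mathcal E$ of dimension $\lceil n^{1/4}\rceil$ so that, for every fixed $T$,
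$$\mathbb E\Big[\sup_{\|h\|^2\le T}\mathrm{TV}\big(m^{-1/2}Xh^{\mathsf T}+N,\ m^{-1/2}\widetilde Xh^{\mathsf T}+N\big)\Big]\to0.\tag{4}$$
The expectation is over the constituent. The conclusion persists if the subspaces are enlarged.

*Proof:* See Appendix A.

### B. The Critical Regime

Fades with $G$ of order $n^{-1/2}$ lead to the following *limiting problem*. Let $S$ be a finitely supported random vector in $\mathbb C^k$, for any $k$. For $h\in\mathbb C^r$, a detector observes
$$U=Sh^{\mathsf T}+N_0,\qquad Z=\rho hh^\dagger+Z_0.\tag{5}$$
Here $N_0$ has independent $\mathcal{CN}(0,1)$ entries, $Z_0$ is an $r\times r$ Hermitian matrix with density proportional to $e^{-\operatorname{tr}Z_0^2/2}$, and $S,N_0,Z_0$ are independent. The matrix $U$ represents the received pilot, and $Z$ the normalized sample covariance of the data.

Let $P_h$ be the law of $(U,Z)$, and let $\nu$ be Lebesgue measure on $\mathbb C^r$ divided by $\pi^r$. Define
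$$\mu(S,\alpha)=\inf\int P_h[\text{miss}]\,d\nu(h),$$
where the infimum is over randomized tests that raise an alarm with probability at most $\alpha$ under $P_0$. Put $\delta_0=\mu(0,\epsilon_{\rm FA})$. This number is positive, and thresholding $\operatorname{tr}Z$ shows that it is finite. Finally, let
$$a_{\rm d}(\delta)=\inf\{\mathbb E\|S\|^2:\ \mu(S,\epsilon_{\rm FA})\le\delta\},$$
$$a_{\rm c}(\delta)=\inf\{\mathbb EA:\ \mathbb E\,\mu(\sqrt A,\alpha)\le\delta,\ \mathbb E\alpha\le\epsilon_{\rm FA}\}.$$
In the second line, $(A,\alpha)$ is a finitely supported random pair in $[0,\infty)\times[0,1]$, and $\mu$ is evaluated separately at each realization. Four atoms suffice, by Carathéodory's theorem.

**Theorem 2.** Assume (2), and let $n^{r/2}\epsilon_{\rm MD}\to\delta\in(0,\infty)$. Then
$$\log M^*_{\rm c}=nC-\theta a_{\rm c}(\delta)\sqrt n+o(\sqrt n),\tag{6}$$
$$\log M^*_{\rm d}=nC-\theta a_{\rm d}(\delta)\sqrt n+o(\sqrt n).\tag{7}$$
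The upper bound in (7) also holds for randomized codes that have at most four constituents and the same detector for all of them.

*Proof:* See Appendix C.

**Theorem 3.** The functions $a_{\rm c}\le a_{\rm d}$ are finite and continuous on $(0,\infty)$. Each is positive exactly when $\delta<\delta_0$. As $\eta\downarrow0$,
$$a_{\rm c}(\delta_0-\eta)=\Theta(\eta),\qquad a_{\rm d}(\delta_0-\eta)=\Theta\big(\eta\log(1/\eta)\big).$$

*Proof:* See Appendix D.

*Remark 1.* The codes constructed for [1, Th. 1] have four constituents and one detector. They therefore obey the upper bound in (7), for every admissible input distribution and every choice of the other parameters. Since $a_{\rm d}/a_{\rm c}\to\infty$ as $\delta\uparrow\delta_0$, that bound is not second-order tight for the randomized codes it concerns. The best possible replacement is (6).

*Remark 2.* Near the threshold it is efficient to put a pilot in only a small fraction $q$ of the packets, much as in flash signaling [10]. Common randomness tells the receiver when to look for the pilot. Otherwise it must look in every frame, and the pilot must be stronger by a factor of order $\log(1/q)$, as in sparse mixture detection [11]. Theorems 2 and 3 show that no deterministic code avoids this factor.

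### C. Stricter Misdetection Requirements

**Theorem 4.** Assume (2) and (3), and put $E_n=\tau_0\,(r!\,\epsilon_{\rm MD})^{-1/r}$. If $n^{r/2}\epsilon_{\rm MD}\to0$ and $\limsup E_n/n<\rho$, then both $\log M^*_{\rm c}$ and $\log M^*_{\rm d}$ equal
$$n\log\big(1+g(\rho-E_n/n)\big)+o(E_n).$$
A fixed pilot of energy $E_n$, with detection based on that pilot alone, achieves this value.

*Proof:* See Appendix E.

*Remark 3.* If $\liminf E_n/n>\rho$, no code exists for large $n$. Even a receiver that is told the candidate codeword has MD probability at least $F(\tau_0/(1+n\rho))\sim(\tau_0/(n\rho))^r/r!$, by the Neyman–Pearson lemma.

## IV. The Single-Antenna Channel

For $r=1$, we have $g=-\log(1-\epsilon_{\rm IE})$ and $\tau_0=\log(1/\epsilon_{\rm FA})$. Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and put $z=\Phi^{-1}(1-\epsilon_{\rm FA})$. Without a pilot, the optimal test compares $Z$ with $z$, so
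$$\delta_0=\int_0^\infty\Phi(z-\rho t)\,dt=\frac{z\Phi(z)+\phi(z)}{\rho}.$$

Take the values $\epsilon_{\rm FA}=10^{-4}$ and $\epsilon_{\rm IE}=10^{-3}$ used in [1]. The $\sqrt n$ term appears once $\epsilon_{\rm MD}$ falls below approximately $3.72/(\rho\sqrt n)$. If $\epsilon_{\rm MD}=d/n$ with $d>\tau_0/\rho$, where $\tau_0\approx9.21$, the limiting rate itself drops to $\log(1+g(\rho-\tau_0/d))$.

## V. Conclusion

Under (2), a misdetection requirement of order $n^{-r/2}$ can restore a $\sqrt n$ penalty on the quasi-static Rayleigh channel, and the size of that penalty depends on common randomness. Under (2) and (3), a fixed pilot is optimal to leading order in the stricter regime of Theorem 4. The results are asymptotic, and we have not assessed their accuracy at short blocklengths.

## Appendix A: Proof of Theorem 1

Identify $\mathbb C^n$ with $\mathbb R^{2n}$, and let $\Gamma$ be the standard Gaussian measure. For a random vector $V$ with density $p_V$ relative to $\Gamma$, let $D(V)$ be its relative entropy with respect to $\Gamma$, and let $\sigma_V=\nabla\log p_V$. If $W=cV+\sqrt{1-c^2}N'$ with $0<c<1$ and an independent $N'\sim\Gamma$, then
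$$D(W)\le c^2D(V),\qquad \mathbb E\|\sigma_W(W)\|^2\le\frac{D(V)}{\log(1/c)},\qquad \sigma_W(W)=c\,\mathbb E[\sigma_V(V)\mid W].\tag{8}$$
These are standard properties of the Ornstein–Uhlenbeck semigroup [13].

Given $G=\gamma$, a receiver that knows $H$ has the sufficient statistic $\sqrt\gamma X+N_1$, with $N_1\sim\mathcal{CN}(0,I)$. Put
$$V_\gamma=\sqrt{2/(1+\gamma\rho)}\,(\sqrt\gamma X+N_1).$$
For $\gamma'<\gamma$, the law of $V_{\gamma'}$ is obtained from $V_\gamma$ as in (8), with $c^2=\gamma'(1+\gamma\rho)/(\gamma(1+\gamma'\rho))$. The power constraint gives $\mathbb E\|V_\gamma\|^2\le2n$ and
$$D(V_\gamma)\le n\log(1+\gamma\rho)-I(X;V_\gamma).\tag{9}$$

**Lemma 1.** If $m\ge\sqrt n$ and $D(V_g)=O(m)$, there is a subspace of dimension $k=\lceil n^{1/4}\rceil$ for which the supremum in (4) is $O((\log n)^{-1/4})$, for each fixed $T$.

*Proof.* Let $V=V_{g/2}$, and realize $V_{T/m}$ as $W=cV+\sqrt{1-c^2}N'$, with $c^2=O(1/m)$. By (8), the vector $\xi=c\,\sigma_V(V)$ satisfies $\mathbb E\|\xi\|^2=O(1)$.

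Choose a complex subspace $\mathcal E$ of dimension $k$ containing the top $k$ eigenvectors of $\mathbb E[\xi\xi^{\mathsf T}]$. Set
$$u(W)=(I-\Pi)\sigma_W(W)=\mathbb E[(I-\Pi)\xi\mid W],\qquad v=\frac{u}{\max(1,\|u\|)}.$$
We have $\mathbb E[vv^{\mathsf T}]\preceq(I-\Pi)\mathbb E[\xi\xi^{\mathsf T}](I-\Pi)$. The matrix on the right has trace $O(1)$ and operator norm $O(1/k)$. Hence $\varphi(w,w')=\langle v(w),v(w')\rangle$ has second moment $O(1/k)$ under $P_W\times P_W$.

Let $W'$ be a copy of $W$ that is conditionally independent of it given $V$. The vectors $(W\pm W')/\sqrt2$ are independent. The normalized difference is Gaussian with covariance $(1-c^2)I$. The normalized sum is $\sqrt{1+c^2}\,\widehat W$, where $\widehat W$ is obtained from $V$ as in (8) with squared coefficient $2c^2/(1+c^2)$. Adding their relative entropies and using $\mathbb E\|\widehat W\|^2\le2n$ gives
$$I(W;W')\le D(P_{WW'}\|\Gamma\times\Gamma)\le2c^2D(V)-n\log(1-c^4)=O(1).$$
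The last step uses $m\ge\sqrt n$.

Take $\beta=\frac12\log k$. Since $|\varphi|\le1$, we have $e^{\beta\varphi}\le1+\sqrt k\,|\varphi|$. The Donsker–Varadhan inequality yields
$$\beta\,\mathbb E\varphi(W,W')\le I(W;W')+\log\mathbb E_{P_W\times P_W}e^{\beta\varphi}=O(1).$$
Also $\mathbb E\varphi(W,W')=\mathbb E\|\mathbb E[v(W)\mid V]\|^2$. By Cauchy–Schwarz,
$$\mathbb E\min(\|u\|,\|u\|^2)=\mathbb E\langle v(W),\xi\rangle=\mathbb E\big\langle\mathbb E[v(W)\mid V],\xi\big\rangle=O((\log k)^{-1/2}).$$
Thus $\mathbb E\|u\|=O((\log k)^{-1/4})$.

The Gaussian $L^1$ Poincaré inequality [14] states that, in every dimension,
$$\int\Big|p-\int p\,d\Gamma\Big|\,d\Gamma\le\sqrt{\pi/2}\int\|\nabla p\|\,d\Gamma.$$
Apply it to $p_W$ on each translate of $\mathcal E^\perp$ and integrate over $\mathcal E$. The law of $W$ is then within $O(\mathbb E\|u\|)$, in total variation, of the product of its marginal on $\mathcal E$ and the standard Gaussian law on $\mathcal E^\perp$. This product is the law produced by $\widetilde X$.

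Finally, when $\|h\|^2\le T$, the output in (4) can be simulated from $y=\sqrt{T/m}\,x+N_1$. Form $yh^{\mathsf T}/\sqrt T$ and add independent Gaussian rows of covariance $I-hh^\dagger/T$. Data processing completes the proof. ∎

It remains to establish the hypothesis of Lemma 1 after discarding few codewords. If $m/n$ stays bounded away from zero, (9) suffices. By passing to subsequences, we may therefore assume $m=o(n)$.

Let $P_e(\gamma)$ be the maximum-likelihood error probability at known gain $\gamma$, averaged over constituents. It is nonincreasing. For $\gamma\le g$, the log-likelihood ratio of $V_\gamma$ given the transmitted codeword against $\Gamma$ has mean at most $n\log(1+\gamma\rho)$ and variance $O(n)$. When $\Delta=\log M-n\log(1+\gamma\rho)>0$, change of measure and Chebyshev's inequality give
$$1-P_e(\gamma)\le e^{-\Delta/2}+O(n/\Delta^2)=O(n/\Delta^2).\tag{10}$$
Since $\int P_ef\le\epsilon_{\rm IE}=F(g)$, it follows that
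$$\int_g^\infty P_ef\le\int_0^g(1-P_e)f=O(m/n+1/m)=O(m/n).$$

Fix a large $K$ and put $\gamma_K=g+Km/n$. For large $n$, we have $P_e(\gamma_K)=O(1/K)$, with a constant independent of $K$. Discard all codewords whose conditional error at gain $\gamma_K$ exceeds $1/2$. Outside a set of constituents of probability $O(K^{-1/2})$, the discarded fraction is at most $K^{-1/2}$.

Consider one such expurgated constituent, with information density $\imath(x;y)$ at gain $\gamma_K$. This function is $O(\sqrt n)$-Lipschitz in $y$. Its conditional variance is therefore $O(n)$, by the Gaussian Poincaré inequality. By Chebyshev's inequality and change of measure, the decoding region of $x$ has output probability at least
$$\tfrac14\exp\big(-\mathbb E[\imath\mid X=x]-O(\sqrt n)\big).$$
Summing over the disjoint regions and applying Jensen's inequality gives $I(X;V_{\gamma_K})\ge\log M-O(\sqrt n)$, as in [7]. By (8) and (9), $D(V_g)\le D(V_{\gamma_K})=O(Km)$.

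Lemma 1 now applies. After restoring the discarded codewords and constituents, the limit superior in (4) is $O(K^{-1/2})$. A diagonal choice with $K,T\to\infty$ proves (4).

Enlarging $\mathcal E$ at most doubles the distance. Indeed, resampling the output outside the larger subspace preserves the law produced by the original $\widetilde X$, so data processing and the triangle inequality apply. ∎

## Appendix B: Bounds on the Decoding Error

The next lemma is the zero-dispersion estimate of [2], in a form that is uniform in the power.

**Lemma 2.** Let $R=n^{-1}\log M$ range over a compact subset of $(0,\infty)$. The following hold uniformly in $p>0$.

(a) Every code of size $M$ in $\mathbb C^{n-1}$ with energies at most $np$ has error probability at least $F((e^R-1)/p)-O(n^{-1}\log n)$, even if the receiver knows $H$.

(b) For $M$ independent isotropic codeword directions in $\mathbb C^n$, there is a decoder that uses neither $H$ nor the energies, for which a codeword of energy $np$ has average error probability at most $F((e^R-1)/p)+O(n^{-1}\log n)$.

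*Proof.* Let $\vartheta\in(0,\pi/2)$ satisfy $\sin^2\vartheta=e^{-R}+O(n^{-1}\log n)$, and let $\|x\|^2=np$. The real angle between $x$ and $\sqrt Gx+N_1$ exceeds $\vartheta$ exactly when
$$\sqrt{pG}<\big(\|N_\perp\|\cot\vartheta-N_\parallel\big)/\sqrt n,$$
where $N_\parallel$ and $N_\perp$ are the real noise components along and orthogonal to $x$. The right side is independent of $G$. It has mean $\sqrt{e^R-1}+O(n^{-1}\log n)$ and variance $O(1/n)$.

The distribution function of $\sqrt{pG}$ is bounded. Its first two derivatives are bounded on compact subsets of $(0,\infty)$, uniformly in $p$, because $tf(t)$ and $t^2f'(t)$ are bounded. By Taylor's theorem, the angle exceeds $\vartheta$ with probability $F((e^R-1)/p)+O(n^{-1}\log n)$.

For (a), use the spare coordinate to equalize the energies. Shannon's cone bound [12] states that the error probability is at least the probability of leaving a cone around $x$ that covers a fraction $1/M$ of the sphere. A cone of half-angle $\vartheta$ covers a fraction $(\sin\vartheta)^{2n}e^{O(\log n)}$, so the preceding estimate applies.

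For (b), decode to the unique unit direction within distance $\sin\vartheta$ of the column space of $Y$. For an independent direction, the squared distance is $\mathrm{Beta}(n-r,r)$, so it passes with probability at most $n^r(\sin\vartheta)^{2(n-r)}$. Choose $\vartheta$ to make this bound $1/(nM)$. The column space contains $\sqrt Gx+N_1$, so the true direction passes whenever the angle above is at most $\vartheta$. ∎

We also need a tangent inequality. Suppose a distribution function $B$ on $[0,\infty)$ has a density that first strictly increases and then decreases. If $w_0>0$ and $w_0B'(w_0)\le B(w_0)$, then
$$B(w)\le B(w_0)+B'(w_0)(w-w_0)\qquad(w\ge0).$$
The hypothesis places $w_0$ beyond the mode, so concavity gives the claim from the mode onward. The hypothesis also gives it at zero, and convexity covers the remaining interval.

Applying this to $1/G$ under (2), and to $G^{r/(r+1)}$ under (3), gives
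$$F(s/p)\ge\epsilon_{\rm IE}+gf(g)(1-gp/s)\qquad(s,p>0),\tag{11}$$
$$\mathbb E\alpha\le\epsilon_{\rm FA}\ \Longrightarrow\ \mathbb E\,\tau(\alpha)^{r/(r+1)}\ge\tau_0^{r/(r+1)}.\tag{12}$$

**Lemma 3.** Assume (2). Consider randomized codes with IE probability at most $\epsilon_{\rm IE}$ and rates bounded away from zero. For any assignment of nonzero subspaces of dimension $O(n^{1/4})$ to the constituents,
$$\log M\le n\log\big(1+g(\rho-\mathbb E\|\Pi X\|^2/n)\big)+O(n^{1/4}\log n).$$

*Proof.* The rates are bounded above, by Lemma 2(a) and monotonicity of the optimal error probability in $M$.

Round $\Pi X$ to a $1/n$-net with $L=\exp(O(n^{1/4}\log n))$ points. This changes the error probability by $O(1/n)$. Reveal the net point to the receiver, thereby partitioning each codebook into cells. Cells with fewer than $M/(nL)$ codewords have total probability at most $1/n$.

Every cell is a code in $\mathcal E^\perp$. Let $np$ be one plus its largest energy. For large $n$, each codeword $x$ in the cell satisfies $np\le n\rho-\|\Pi x\|^2+2$. Put $R'=n^{-1}\log\lceil M/(nL)\rceil$. Lemma 2(a) gives
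$$\epsilon_{\rm IE}\ge\mathbb EF\big((e^{R'}-1)/p\big)-O(n^{-1}\log n).$$
By (11), $e^{R'}-1\le g\,\mathbb Ep+O(n^{-1}\log n)$, which proves the claim. ∎

## Appendix C: Proof of Theorem 2

We use the continuity of $a_{\rm c}$ and $a_{\rm d}$, proved independently of this theorem in Appendix D, and two properties of $\mu$. First, mixing a test with one that ignores $U$ gives
$$\mu\big(S,(1-q)\alpha+q\epsilon_{\rm FA}/2\big)\le\mu(S,\alpha)+q\,\mu(0,\epsilon_{\rm FA}/2).\tag{13}$$
Second, revealing $S$ and projecting $U$ onto its direction gives
$$\mu(S,\alpha)\ge\sum_sP[S=s]\,\mu(\|s\|,\alpha).\tag{14}$$

The Neyman–Pearson statistic for $\mu$ is
$$\Lambda_S=\int L_h(Z)\,\mathbb E_S[\ell_{S,h}(U)]\,d\nu(h),\tag{15}$$
where
$$L_h=e^{\rho h^\dagger Zh-\rho^2\|h\|^4/2},\qquad \ell_{s,h}=e^{-\|s\|^2\|h\|^2}\cosh\big(2\operatorname{Re}\operatorname{tr}[(sh^{\mathsf T})^\dagger U]\big).$$
Here we have averaged over $\pm h$. The function $\Lambda_S$ is continuous and strictly increasing along $Z+tI$, so its level sets are null.

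*Achievability.* Fix $\delta'<\delta$ and a feasible choice in the definition of $a_{\rm d}(\delta')$ or $a_{\rm c}(\delta')$, with mean energy $a$. In the latter case, use one constituent per atom, with $S=\sqrt A$.

By (13), we can choose threshold tests on $\Lambda_S$ whose mean FA probability is strictly below $\epsilon_{\rm FA}$ and whose mean miss integral is strictly below $\delta$. Also raise an alarm when $\operatorname{tr}Z>z$, with $z$ large enough to preserve the FA inequality.

Start each codeword with a pilot $n^{1/4}s\in\mathbb C^k$. Assign the values $s$ to messages in the proportions prescribed by $S$, up to $O(1/M)$. Spend the remaining energy on an isotropic direction in the other $n'=n-k$ coordinates. Write their received rows as column vectors $y_i$, and apply the test to the pilot rows and to
$$Z_n=\frac1{\sqrt{n'}}\sum_i(y_iy_i^\dagger-I).\tag{16}$$
By unitary invariance, its performance does not depend on the data directions.

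Put $H=n^{-1/4}h$. Rotating the data onto one coordinate and applying the central limit theorem shows that the observations converge in law to (5).

For a $d$-dimensional standard complex Gaussian vector $N'$ and a fixed vector $b$, Chernoff's bound gives
$$P\big[\|b+N'\|^2\le d+\|b\|^2-t\big]\le\exp\big(-t^2/(2d+4\|b\|^2)\big)\qquad(t\ge0).$$
The trace alarm therefore makes the conditional miss probability $O(e^{-c\|h\|^2})$ for some $c>0$, uniformly in large $n$. By dominated convergence, the FA and MD requirements hold for large $n$.

Decode as in Lemma 2(b), with
$$\log M=n'\log\big(1+g(\rho-a/\sqrt n)\big)-K\log n$$
up to rounding. The data power is $\rho-\|S\|^2/\sqrt n+O(1/n)$. In the Taylor expansion of the average error, the $n^{-1/2}$ term vanishes because $\mathbb E\|S\|^2=a$. For a large constant $K$, some choice of directions thus has decoding error at most $\epsilon_{\rm IE}-n^{-1}\log n$.

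It remains to count packets that would be decoded correctly but are missed. Those with $G\le g/2$ have probability $O(1/n)$, by (10). Those with $G>g/2$ have probability $e^{-\Omega(\sqrt n)}$. The IE requirement follows. Let $a$ approach the infimum and let $\delta'\uparrow\delta$.

*Converse.* By achievability, it suffices to consider $\log M\ge nC-O(\sqrt n)$. Apply Theorem 1 with $m=\sqrt n$ and put $S=\Pi X/\sqrt m$. The density of $H$ relative to $\nu$ is $e^{-\|H\|^2}$. Hence, for every $T$,
$$\mathbb E\int_{\|h\|^2\le T}P\big[\text{miss}\mid H=h/\sqrt m\big]\,d\nu(h)\le e^{T/m}m^r\epsilon_{\rm MD}.\tag{17}$$
By (4), replacing $X$ by $\widetilde X$ changes the left side by $o(1)$.

With input $\widetilde X$, the receiver sees $U$ and $n'=n-\dim\mathcal E$ further independent rows of law $\mathcal{CN}(0,I+\rho hh^\dagger/m)$. The statistic (16) is sufficient for these rows.

For each $h$, this statistic converges to $Z$ in total variation. For $h=0$, this is Prokhorov's local limit theorem: the central limit theorem holds in total variation when some partial sum has a density. For other $h$, the Gaussian likelihood ratio, as a function of $Z_n$, converges pointwise to $L_h$, and Scheffé's lemma applies.

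Each constituent therefore yields a test for (5). The mean FA probability of these tests is at most $\epsilon_{\rm FA}+o(1)$. Their mean miss integral over $\|h\|^2\le T$ is at most $\delta+o(1)$.

Fix a small $\zeta>0$. Choose $z$ and then $T$ so that
$$P_0[\operatorname{tr}Z>z]\le\zeta,\qquad\int_{\|h\|^2>T}P_h[\operatorname{tr}Z\le z]\,d\nu\le\zeta.$$
Add the alarm $\operatorname{tr}Z>z$ to each test, and apply (13) with $q=4\zeta/\epsilon_{\rm FA}$. For large $n$, the resulting levels satisfy
$$\mathbb E\alpha\le\epsilon_{\rm FA},\qquad\mathbb E\mu(S,\alpha)\le\delta+O(\zeta).$$
Thus $\mathbb E\|S\|^2\ge a_{\rm d}(\delta+O(\zeta))$ for a deterministic code. By (14), $\mathbb E\|S\|^2\ge a_{\rm c}(\delta+O(\zeta))$ for a randomized code. Lemma 3 and concavity of the logarithm give
$$\log M\le nC-\theta\sqrt n\,\mathbb E\|S\|^2+o(\sqrt n).$$
Letting $\zeta\downarrow0$ proves (6) and (7).

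If at most four constituents share a detector, use the sum of their subspaces for all of them, and include the choice of constituent in the law of $S$. There is then a single test for a single $S$, so the deterministic bound applies. ∎

## Appendix D: Proof of Theorem 3

*Upper bounds and continuity.* For a scalar pilot of energy $a>0$, Fubini's theorem and the volume of a ball give
$$\int P\big[\|\sqrt a\,h+N_0\|^2\le\tau(\alpha)\big]\,d\nu(h)=\frac{(\tau(\alpha)/a)^r}{r!}.\tag{18}$$
Both functions are therefore finite. They vanish for $\delta\ge\delta_0$, and (14) gives $a_{\rm c}\le a_{\rm d}$. Time sharing makes $a_{\rm c}$ convex. It is thus continuous, and $a_{\rm c}(\delta_0-\eta)=O(\eta)$.

Given $S$ feasible for $a_{\rm d}(\delta)$, add a coordinate. Use $(S,0)$ with probability $1-q$ and $(0,\sqrt a)$ with probability $q$. Raise an additional alarm when the new row has energy above $\tau(q^2)=O(\log(1/q))$.

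By (18), some $a=O(\log(1/q))$ makes the miss integral at most $(1-3q/4)\delta$. The FA probability rises by at most $q^2$, and (13) removes this excess at cost $O(q^2)$. For small $q$, locally uniformly in $\delta$,
$$a_{\rm d}\big((1-q/2)\delta\big)\le a_{\rm d}(\delta)+O\big(q\log(1/q)\big).$$
Together with monotonicity, this proves continuity and the upper bound on $a_{\rm d}(\delta_0-\eta)$.

*Lower bound on $a_{\rm c}$.* Choose $\lambda>0$ with $P_0[\Lambda_0>\lambda]=\epsilon_{\rm FA}$, and put
$$J(S)=\mathbb E_0\big[\min(\lambda,\Lambda_0)-\min(\lambda,\Lambda_S)\big].$$
We have $\mu(S,\alpha)+\lambda\alpha\ge\mathbb E_0\min(\lambda,\Lambda_S)$, with equality at $(0,\epsilon_{\rm FA})$. Therefore
$$\delta_0-\mu(S,\alpha)\le J(S)+\lambda(\alpha-\epsilon_{\rm FA}).\tag{19}$$
With $t=\|s\|^2\|h\|^2$, the variable $\ell=\ell_{s,h}$ satisfies
$$\ell\ge e^{-t},\quad\mathbb E_0\ell=1,\quad\mathbb E_0|\ell-1|\le2\min(1,t),\quad\mathbb E_0(\ell-1)^2=2\sinh^2t.\tag{20}$$

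Suppose $0<a=\mathbb E\|S\|^2\le1$. All constants below are independent of $S$ and its dimension. By (20) and Jensen's inequality, both $\Lambda_S$ and $\Lambda_0$ are at least $\lambda$ outside
$$\mathcal Z=\Big\{Z:\int L_{h'}(Z)e^{-\|h'\|^2}d\nu(h')<\lambda\Big\}.$$
Under $P_h$, if $\|Z_0\|_{\rm op}\le\rho\|h\|^2/4$, the logarithm of the integrand is at least $\rho^2\|h\|^4/4-O(\|h\|^3)$ on the unit ball around a large $h$. Hence $P_h[\mathcal Z]=O(e^{-c\|h\|^4})$ for some $c>0$. Independence of $U$ and $Z$ gives
$$\mathbb E_0\big[\mathbb 1_{\mathcal Z}|\Lambda_S-\Lambda_0|\big]\le2a\int\|h\|^2P_h[\mathcal Z]\,d\nu=O(a).\tag{21}$$
Thus $J(S)=O(a)$. This also holds for $a>1$, since $J\le\lambda$. Averaging (19) shows that $a_{\rm c}(\delta_0-\eta)$ is at least a positive constant times $\eta$, for all $0<\eta<\delta_0$.

*Lower bound on $a_{\rm d}$.* Let $\mathcal A\subset\mathcal Z$ be the event that exactly one of $\Lambda_S,\Lambda_0$ is below $\lambda$. Pointwise,
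$$\min(\lambda,\Lambda_0)-\min(\lambda,\Lambda_S)\le(\Lambda_0-\Lambda_S)\mathbb 1\{\Lambda_0<\lambda\}+|\Lambda_S-\Lambda_0|\mathbb 1_{\mathcal A}.$$
The first term has mean zero, because $\mathbb E_0[\Lambda_S\mid Z]=\Lambda_0$. Consequently,
$$J(S)\le\mathbb E_S\int\mathbb E_0\big[\mathbb 1_{\mathcal A}L_h|\ell_{S,h}-1|\big]\,d\nu.\tag{22}$$

The function $\Lambda_0$ is convex in $Z$. By Prékopa's theorem that marginals of log-concave functions are log-concave, its distribution function is log-concave. It is therefore Lipschitz near $\lambda$. On $\mathcal A$ we have $|\Lambda_0-\lambda|\le|\Lambda_S-\Lambda_0|$, so (21) and Markov's inequality give
$$P_0[\mathcal A]\le P_0\big[|\Lambda_0-\lambda|\le\sqrt a\big]+O(\sqrt a)=O(\sqrt a).$$

Put $\pi_h=\mathbb E_0[\mathbb 1_{\mathcal A}L_h]$. We have $\pi_h\le P_h[\mathcal Z]$, and Cauchy–Schwarz gives $\pi_h\le e^{\rho^2\|h\|^4/2}P_0[\mathcal A]^{1/2}$. A geometric mean with a small weight on the second bound yields
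$$\pi_h=O\big(a^{b}e^{-c'\|h\|^4}\big)$$
for some $b,c'>0$.

For any $K>0$, use the $L^1$ bound in (20) when $t>K$ and the $L^2$ bound when $t\le K$. This gives
$$\mathbb E_0\big[\mathbb 1_{\mathcal A}L_h|\ell-1|\big]\le t\Big(\frac{2P_h[\mathcal Z]}K+e^K\sqrt{2\pi_h}\Big).$$
Substituting in (22), with $K=\frac b4\log(1/a)$, yields
$$J(S)=O\big(a/\log(1/a)\big)\qquad(a\downarrow0).$$
By (19), feasibility for $a_{\rm d}(\delta_0-\eta)$ requires $J(S)\ge\eta$. Hence $a=\Omega(\eta\log(1/\eta))$. ∎

## Appendix E: Proof of Theorem 4

*Achievability.* Send a pilot of energy $E_n$ in one coordinate, and compare its received energy with $\tau_0$. The FA probability is $\epsilon_{\rm FA}$. The MD probability is
$$F\big(\tau_0/(1+E_n)\big)\le(\tau_0/E_n)^r/r!=\epsilon_{\rm MD}.$$
Apply Lemma 2(b) to the other coordinates, with target error $\epsilon_{\rm IE}-\epsilon_{\rm MD}$. The loss relative to the stated expression is $O(\log n+n\epsilon_{\rm MD})$. This is $o(E_n)$, since $E_n/\sqrt n\to\infty$.

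*Converse.* Apply Theorem 1 to optimal randomized codes, with $m=E_n$. Let $A_n=\|\Pi X\|^2/m$, and let $\alpha_n$ be the FA probability of the chosen constituent. By Lemma 3, it suffices to show that $\liminf\mathbb EA_n\ge1$.

With input $\widetilde X$ and $H=h/\sqrt m$, where $\|h\|^2\le T$, the rows outside $\mathcal E$ have relative entropy $O(n/m^2)=o(1)$ from noise. We may therefore replace them by noise.

Reveal $\Pi X$. The likelihood ratio averaged over $\|h\|^2\le T$ is nondecreasing in the received energy along this vector. The Neyman–Pearson lemma, (4), and (17) thus give
$$\mathbb E\,\mu_T(A_n,\alpha_n)\le\frac{\tau_0^r}{r!}+o(1),\qquad \mu_T(a,\alpha)=\int_{\|h\|^2\le T}P\big[\|\sqrt a\,h+N_0\|^2\le\tau(\alpha)\big]\,d\nu.$$

Take a subsequence along which $\mathbb EA_n$ tends to its limit inferior, which we may assume finite, and $(A_n,\alpha_n)$ converges in law to some $(A,\alpha)$. Then $\mathbb E\alpha\le\epsilon_{\rm FA}$ and $\mathbb EA\le\liminf\mathbb EA_n$.

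Each $\mu_T$ is bounded and continuous. Letting $n\to\infty$ and then $T\to\infty$, and using (18), we obtain $\mathbb E[(\tau(\alpha)/A)^r]\le\tau_0^r$, with the convention $0/0=0$. By (12) and Hölder's inequality,
$$\tau_0^{r/(r+1)}\le\mathbb E\,\tau(\alpha)^{r/(r+1)}\le\big(\mathbb E[(\tau(\alpha)/A)^r]\big)^{1/(r+1)}(\mathbb EA)^{r/(r+1)}\le(\tau_0\,\mathbb EA)^{r/(r+1)}.$$
Hence $\mathbb EA\ge1$. ∎
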